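\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\HH}{\mathbb{H}^2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Covert Communication over Linear Mixtures of\\ Heavy-Tailed and Light-Tailed Noise Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multiplying memoryless additive noise by an invertible matrix is known to leave the limits of covert communication unchanged. We ask how far this extends to noise whose $n$ samples are linear combinations of $m\ge n$ i.i.d.\ sources with a positive, continuous, symmetric unimodal density. The receiver and the eavesdropper see the same output, and the key is unlimited. For $\alpha$-stable sources with $\alpha<2$ the square-root law fails: at fixed error probability and divergence, the most favorable mixing matrix allows on the order of $\min\{n,\sqrt{n\ln(em/n)}\}$ covert nats. For Cauchy sources, a stationary filter arbitrarily close to the identity can raise the throughput above any prescribed $o(n)$. If the sources have a finite moment of order greater than two, no matrix allows more than $O(\sqrt n)$ nats; finite variance does not suffice for this. For generalized Gaussian sources with shape $p\in(0,1]$, we prove that the scaling constant of every mixture is at least that of Gaussian noise, which is sharp, and that it equals $\sqrt{2/p}$ for every square-summable filter whose frequency response is almost everywhere nonzero.
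\end{abstract}

\section{Introduction}
In covert communication, a sender must reach a receiver while keeping the channel output statistically close to what it would be without any transmission. Over many memoryless channels, $n$ channel uses then carry on the order of $\sqrt n$ nats \cite{bash,wwz,bloch}. This is the \emph{square-root law}, and the constant in front of $\sqrt{n}$, suitably normalized, is denoted by $L$.

Bouette, Luzzi, and Wang \cite{blw} proved that $L=1$ for Gaussian noise with any invertible covariance matrix. For independent and identically distributed (i.i.d.) generalized Gaussian noise of shape $p$ they proved $L\le\sqrt{2/p}$, with equality for $p\le1$, and remarked that this survives multiplication of the noise by an invertible matrix. Their later work \cite{blw2} bounds $L$ for general memoryless noise in terms of the \emph{varentropy}, the variance of the logarithm of the noise density.

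Every nondegenerate Gaussian vector is an invertible affine image of an i.i.d.\ one. For other distributions, invertibility is a real restriction. It leaves out superpositions of several filtered interferers. It also leaves out stationary filtered noise, of which $n$ samples depend on more than $n$ innovations. We therefore let the noise be a known $n\times m$ matrix applied to $m\ge n$ i.i.d.\ symmetric unimodal sources. The outcome depends on the tails of the sources.

For power-law tails of index $\alpha<2$, we construct matrices that allow on the order of $\min\{n,\sqrt{n\ln(em/n)}\}$ covert nats. For stable sources we show that no matrix does better. We also construct stationary filtered Cauchy noise with nearly linear throughput, although the same filter started from rest allows only $O(\sqrt n)$ nats.

For sources with a finite moment of order greater than two, we show that the varentropy of every mixture is $O(n)$, however large $m$ is, so that the throughput is $O(\sqrt n)$. For generalized Gaussian sources with $p\le1$ we add the sharp lower bound $L\ge1$, and we extend the formula $L=\sqrt{2/p}$ to stationary filters whose response vanishes only on a null set.

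The square-root law is already known to fail when the eavesdropper is uncertain about the noise power \cite{lee}, faces a jammer \cite{sobers}, or does not know which of $T$ slots is used. The last case gives the similar-looking order $\min\{n,\sqrt{n\ln T}\}$ \cite{bashtime}. In our setting the eavesdropper knows the slot, the matrix, and the source distribution. Our construction applies the idea of covert pulse-position modulation \cite{ppm} to the index of the source instead of to time.

A varentropy bound of order $n$ is known for log-concave vectors \cite{bm,fmw}, with extensions to convex measures \cite{flm}. This covers generalized Gaussian sources with $p\ge1$, but not those with $p<1$. For random walks on discrete groups, \cite{hermon} bounds the varentropy through the number of generators, which corresponds to our $m$ rather than to $n$.

Section~\ref{sec:setup} introduces the model and some standard tools. Section~\ref{sec:heavy} treats heavy-tailed sources, Section~\ref{sec:light} treats light-tailed sources, and Section~\ref{sec:future} lists what remains open.

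\section{General Setup}\label{sec:setup}
The input $X$, the output $Y$, and the noise $Z$ are vectors in $\R^n$ related by
\begin{equation}\label{eq:channel}
Y=X+Z,\qquad Z=\sum_j W_j\ba_j .
\end{equation}
The vectors $\ba_j$ span $\R^n$. They are the columns of a \emph{mixing matrix} $\mathbf A$, which may depend on $n$ and is known to all parties. The \emph{sources} $W_j$ are i.i.d.\ copies of a variable $W$ with density $f$. We always assume that $f$ is even, continuous, positive, and nonincreasing on $[0,\infty)$, and that $W$ has a finite moment of some positive order. The number $m$ of columns may be countably infinite in two cases: when $\E[W^2]<\infty$ and $\sum_j\|\ba_j\|^2<\infty$, and when $W$ is Cauchy and $\sum_j\|\ba_j\|<\infty$.

The coding model is that of \cite{blw}. A key of unlimited length, hidden from the eavesdropper, selects an encoder and a decoder for a uniformly distributed message in a set $\mathcal M$. The key, the message, and the noise are independent. With $P_Y$ denoting the output law averaged over the key and the message, we require
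\begin{equation}\label{eq:covert}
\D(P_Y\|P_Z)\le\delta .
\end{equation}
For $\delta>0$ and $\epsilon\in(0,1)$, let $K_n(\delta,\epsilon)$ be the largest $\ln|\mathcal M|$ attainable under \eqref{eq:covert} with average error probability at most $\epsilon$. For a sequence of mixing matrices, let
\begin{equation}
L\triangleq\lim_{\epsilon\downarrow0}\varliminf_{n\to\infty}\frac{K_n(\delta,\epsilon)}{\sqrt{n\delta}} .
\end{equation}
Our statements about $L$ hold for every $\delta>0$. The letters $c$ and $C$ denote positive constants that may change from line to line and depend only on $f$, $\delta$, and $\epsilon$.

By isolating $n$ linearly independent columns, one sees that $Z$ has a positive, bounded, continuous density $f_Z$. We write
\begin{equation}
\phi\triangleq-\ln f_Z ,
\end{equation}
so that $\E[\phi(Z)]$ is the differential entropy $h(Z)$. All moments of $\phi(Z)$ are finite. Indeed, $\phi$ is bounded below, and $\PP\{\phi(Z)>t-\ln q(Z)\}\le e^{-t}$ for the probability density $q(z)\propto(1+\|z\|)^{-n-1}$.

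We use four standard facts \cite{pw,blm}. First, for any laws $P,Q$ and any event $\mathcal E$,
\begin{equation}\label{eq:event}
P(\mathcal E)\ln\frac1{Q(\mathcal E)}\le\D(P\|Q)+\ln2 .
\end{equation}
Second, by Shannon's bound, drawing the codewords independently from $P_X$ gives, for every $\gamma>0$, error probability at most
\begin{equation}\label{eq:shannon}
\PP\left\{\ln\frac{f_Z(Z)}{f_Y(Y)}\le\ln|\mathcal M|+\gamma\right\}+e^{-\gamma}.
\end{equation}
Third, with $W_{-j}$ denoting all sources other than $W_j$, every square-integrable function $F$ of the sources satisfies the Efron--Stein inequality
\begin{equation}\label{eq:ES}
\var(F)\le\sum_j\E[\var(F\mid W_{-j})].
\end{equation}
Fourth, suppose that $W$ is a \emph{Gaussian scale mixture}, that is, $W=\sigma G$ with $G$ standard Gaussian and $\sigma>0$ independent of $G$. Then $Z$ is Gaussian given the scales, so convexity of divergence gives
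\begin{equation}\label{eq:dilation}
\D(P_{\beta Z}\|P_Z)\le\frac n2\left(\beta^2-1\right)-n\ln\beta,\qquad\beta>0 .
\end{equation}

Our converses rest on the following consequence of the information-spectrum method \cite{vh}.

\begin{lemma}\label{lem:converse}
For the channel \eqref{eq:channel}:
\begin{enumerate}
\item[(a)] $K_n(\delta,\epsilon)\le C\left(1+\E|\phi(Z)-h(Z)|\right)$.
\item[(b)] If $(\phi(Z)-c_n)/\sqrt n$ converges in law to $\mathcal N(0,v)$ for some numbers $c_n$ and some $v>0$, then $L\le\sqrt{2v}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Fix the key and a message with decoding set $\mathcal D$. The probability that $Y\in\mathcal D$ and $f_Z(Y-X)\le|\mathcal M|e^{-\gamma}f_Z(Y)$ is at most $|\mathcal M|e^{-\gamma}P_Z(\mathcal D)$. Averaging over the message and the key gives
\begin{equation}\label{eq:VH}
\PP\{\phi(Y)-\phi(Z)\le\ln|\mathcal M|-\gamma\}\le\epsilon+e^{-\gamma}.
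\end{equation}

For (a), let $s=\E|\phi(Z)-h(Z)|$ and choose $t>1$ and $\gamma>0$ with
\[
\epsilon+e^{-\gamma}+\frac1t+\frac{\delta+\ln2}{\ln t}<1 .
\]
By Markov's inequality, \eqref{eq:event}, and \eqref{eq:VH}, with positive probability both $\phi(Y)$ and $\phi(Z)$ lie within $ts$ of $h(Z)$ while their difference exceeds $\ln|\mathcal M|-\gamma$. Hence $\ln|\mathcal M|\le2ts+\gamma$.

For (b), take codes with $\ln|\mathcal M|\ge R\sqrt n$ for infinitely many $n$, where $R\ge0$. By \eqref{eq:event}, the pairs $(\phi(Y)-c_n,\phi(Z)-c_n)/\sqrt n$ are tight. Let $(\xi,\xi_0)$ be a subsequential limit in law. Data processing and lower semicontinuity give $\D(P_\xi\|\mathcal N(0,v))\le\delta$, and so $\E[\xi]\le\sqrt{2v\delta}$. By \eqref{eq:VH} with $\gamma=n^{1/4}$, we have $\xi-\xi_0\ge R$ with probability at least $1-\epsilon$. Moreover, $\xi\ge\xi_0$ almost surely, because $\E[e^{\phi(Z)-\phi(Y)}]=1$. Thus $(1-\epsilon)R\le\sqrt{2v\delta}$.
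\end{IEEEproof}

\section{Heavy-Tailed Sources}\label{sec:heavy}
In this section we assume that, for some $\alpha\in(0,2)$,
\begin{equation}\label{eq:tail}
c(1+|w|)^{-1-\alpha}\le f(w)\le C(1+|w|)^{-1-\alpha}.
\end{equation}
The main example is the symmetric $\alpha$-stable law, with characteristic function $e^{-|t|^\alpha}$. It is a Gaussian scale mixture and meets our standing assumptions \cite{st,sato}. The case $\alpha=1$ is the Cauchy law. For finite $m\ge n$, define
\begin{equation}
\ell\triangleq\min\{n,\ln(em/n)\}.
\end{equation}

\subsection{A lower bound}

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:tail}. For all $n\ge n_0(f,\delta,\epsilon)$ and all $m\ge n$, there is an $n\times m$ mixing matrix for which
\begin{equation}
K_n(\delta,\epsilon)\ge c\sqrt{n\ell}.
\end{equation}
\end{theorem}

In particular, exponentially many sources allow a positive rate at every fixed $\epsilon>0$. This rate depends on $\epsilon$.

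The idea is to use all sign patterns of length $d$ as columns. Then $d$ binary code symbols look to the eavesdropper like one additional impulse of one source. We first put this into a lemma. Call a set of $d$ coordinates together with a set of $M$ columns a \emph{$(d,M,r)$-block} if those columns vanish outside those coordinates, and if a uniformly chosen one of them, multiplied by an independent random sign, is uniform on $\{\pm1/r\}^d$.

\begin{lemma}\label{lem:impulse}
Instead of \eqref{eq:tail}, assume only that $f(w/2)\le\Gamma f(w)$ for all $w$. Let $\mathbf A$ contain $B$ many $(d,M,r)$-blocks, disjoint in both coordinates and columns; its other columns are arbitrary. Then, for all $t,\rho\in(0,1]$, $\lambda\ge1$, and $\mathcal M$, there is a random code with
\begin{equation}\label{eq:impD}
\D(P_Y\|P_Z)\le\frac{\Gamma^2Bt^2}{M\rho r\,f(\rho r)}
\end{equation}
whose error probability is at most
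\begin{equation}\label{eq:imperr}
\frac{4(1-t)}{Bt}+2\max_i\PP\{|Z_i|>\lambda\}+|\mathcal M|e^{-\frac{Btd\rho^2}{256\lambda^2}},
\end{equation}
where $i$ ranges over the coordinates of the blocks.
\end{lemma}

\begin{IEEEproof}
The key activates each block independently with probability $t$, and gives it an independent amplitude uniform on $[\rho,2\rho]$. These choices are common to all codewords. For each message and each active coordinate $i$, the key also draws an independent uniform sign $s_i$. The codeword equals $s_i$ times the amplitude of the block on active coordinates, and zero elsewhere.

We first prove \eqref{eq:impD}. Put $a=\rho r$. Averaged over the key, $Y$ is distributed as the noise would be if, in each block and with probability $t$, one uniformly chosen source received an extra term uniform on $[-2a,-a]\cup[a,2a]$. Let $q$ be the density of $W$ plus such a term. For $|w|\le4a$ we have $q(w)\le1/a$ and $f(w)\ge f(a)/\Gamma^2$. For $|w|>4a$ we have $q(w)\le f(w/2)\le\Gamma f(w)$. Since $af(a)\le1$, in both cases
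\[
\frac{q(w)}{f(w)}\le\frac{\Gamma^2}{af(a)} .
\]
The likelihood ratio of the $M$ sources of one block is
\[
1+\frac tM\sum_{j}\left(\frac{q(w_j)}{f(w_j)}-1\right).
\]
Its variance under the unperturbed law is at most $(t^2/M)\sup(q/f)$, and this variance bounds the divergence. Summing over the blocks and applying data processing gives \eqref{eq:impD}.

The decoder clips each $Y_i$ to $[-2\lambda,2\lambda]$, obtaining $\bar Y_i$. It chooses the message that maximizes $\sum_is_i\bar Y_i$, where the sum is over the $N$ active coordinates. By Chebyshev's and Markov's inequalities, the first two terms of \eqref{eq:imperr} bound the probability that $N<Btd/2$ or that more than $N/2$ active coordinates have $|Z_i|>\lambda$. Condition on the noise, the active blocks, and the amplitudes, and suppose that neither event occurs.

For the transmitted message, the terms $s_i\bar Y_i$ are independent. Their means are nonnegative because clipping is monotone, and are at least $\rho$ when $|Z_i|\le\lambda$. The sum therefore has mean at least $N\rho/2$. For any other message, given also $Y$, the terms are independent with mean zero. By Hoeffding's inequality, each sum falls on the wrong side of $N\rho/4$ with probability at most $e^{-N\rho^2/(128\lambda^2)}$. A union bound gives the last term of \eqref{eq:imperr}.
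\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Let $d=\min\{n,1+\lfloor\log_2(m/n)\rfloor\}$, so that $d\ge\ell/2$, and let
\[
M=2^{d-1},\qquad r=M^{1/\alpha},\qquad B=\lfloor n/d\rfloor .
\]
Take $\mathbf A$ block diagonal with $B$ blocks, each having as its columns the $M$ vectors in $\{\pm1/r\}^d$ with positive first entry. Give each of the remaining $n-Bd$ coordinates a source of its own. This matrix has rank $n$ and at most $nM\le m$ columns; we pad it with zero columns.

For a coordinate $i$ in a block, $rZ_i$ is distributed as a sum of $M$ sources. Truncating them at $\lambda r$ and using \eqref{eq:tail} with $\alpha<2$, we get
\begin{align*}
\PP\{|Z_i|>\lambda\}&\le M\,\PP\{|W|>\lambda r\}+\frac{M\,\E[W^2;|W|\le\lambda r]}{\lambda^2r^2}\\
&\le C\lambda^{-\alpha}.
\end{align*}
Fix $\lambda$ so that the second term of \eqref{eq:imperr} is at most $\epsilon/3$. When $\rho r\ge1$, the right-hand side of \eqref{eq:impD} is at most $C_0Bt^2\rho^\alpha$, where $C_0$ depends only on $f$.

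Choose an integer $B_0$ such that, for all $B\ge B_0$, the number $t=\sqrt{\delta/(C_0B)}$ satisfies $t\le1$ and $4/(Bt)\le\epsilon/3$. If $B\ge B_0$, use this $t$ and $\rho=1$. The exponent in \eqref{eq:imperr} then has magnitude at least $cd\sqrt B\ge c\sqrt{nd}$.

If $B<B_0$, then $d>n/B_0$. Apply the lemma to a single block, with $t=1$ and $\rho=\min\{1,(\delta/C_0)^{1/\alpha}\}$. For large $n$ we have $\rho r\ge1$, and the exponent has magnitude at least $cd\ge c\sqrt{nd}$.

In both cases \eqref{eq:covert} holds, and the error probability is at most $\epsilon$ whenever $\ln|\mathcal M|\le c\sqrt{nd}-\ln(3/\epsilon)$.
\end{IEEEproof}

\subsection{A matching upper bound for stable sources}

\begin{theorem}\label{thm:upper}
For symmetric $\alpha$-stable sources with $\alpha\in(0,2)$ and every $n\times m$ mixing matrix,
\begin{equation}
K_n(\delta,\epsilon)\le C\sqrt{n\ell}.
\end{equation}
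\end{theorem}

The proof needs a lemma that we shall use again in Section~\ref{sec:light}. It bounds the influence of one source on $\phi(Z)$ by how detectable a shift along its column is. Let $\HH(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2\le2$ be the squared Hellinger distance, and define
\begin{align*}
v_j&\triangleq\E[\var(\phi(Z)\mid W_{-j})],\\
H_j(x)&\triangleq\HH(P_{Z+x\ba_j},P_Z),\\
D_j(x)&\triangleq\D(P_{Z+x\ba_j}\|P_Z),\\
\kappa(x)&\triangleq2+\ln\bigl(f(0)/f(x/2)\bigr).
\end{align*}

\begin{lemma}\label{lem:influence}
Under the standing assumptions alone,
\begin{equation}\label{eq:influence}
v_j\le4\int_\R f\!\left(\tfrac x2\right)\min\{\kappa(x)^2H_j(x),\kappa(x)D_j(x)\}\dd x .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $W_j'$ be an independent copy of $W_j$, and let $U=W_j'-W_j$. Then
\[
v_j=\tfrac12\E\left[(\phi(Z+U\ba_j)-\phi(Z))^2\right],
\]
and $(Z,U)$ has density $q(z,x)=f_Z(z)\,\E[f(W_j+x)\mid Z=z]$. Let $u$ be the larger and $u'$ the smaller of $f_Z(z)$ and $f_Z(z+x\ba_j)$.

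Exchanging $W_j$ and $W_j'$ shows that $q(z,x)=q(z+x\ba_j,-x)$ almost everywhere. Hence $q\le f(0)u'$. On the event $|W_j'|\ge|W_j|$ we have $|W_j'|\ge|U|/2$, so this event contributes at most $f(x/2)f_Z(z)$ to $q(z,x)$. By the same exchange, its complement contributes at most $f(x/2)f_Z(z+x\ba_j)$. Hence also $q\le2f(x/2)u$.

With $s=\ln(u/u')$ and $\kappa=\kappa(x)$, the two bounds give $q\le2f(x/2)\,u\min\{1,e^{\kappa-s}\}$. As $s^2e^{-s}$ decreases for $s\ge2$,
\[
\tfrac12\,q\,s^2\le f(x/2)\,u\min\{s,\kappa\}^2 .
\]
Since $1-e^{-s/2}\ge s/(2+s)$ and $\kappa\ge2$, we have $\min\{s,\kappa\}\le2\kappa(1-e^{-s/2})$. Therefore
\begin{align*}
u\min\{s,\kappa\}^2&\le4\kappa^2(\sqrt u-\sqrt{u'})^2,\\
u\min\{s,\kappa\}^2&\le2\kappa\,(u-u')\ln(u/u').
\end{align*}
The right-hand sides integrate over $z$ to $4\kappa^2H_j(x)$ and $4\kappa D_j(x)$, respectively; for the latter we use that $Z$ and $-Z$ have the same law. Integrating over $x$ completes the proof.
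\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
We first show that
\begin{equation}\label{eq:budget}
\sum_j\int_\R|x|^{-1-\alpha}D_j(x)\dd x\le Cn .
\end{equation}
The function $\Delta(y)=\D(P_{Z+y}\|P_Z)$ is nonnegative and lower semicontinuous on $\R^n$. Let $Z'$ be an independent copy of $Z$. For $t>0$, the vector $Z+tZ'$ is distributed as $\beta Z$ with $\beta^\alpha=1+t^\alpha$. By \eqref{eq:dilation},
\begin{align*}
\E[\Delta(tZ')]&=\E[\phi(\beta Z)]-h(Z)\\
&=\D(P_{\beta Z}\|P_Z)+n\ln\beta\le\tfrac n2(\beta^2-1).
\end{align*}
The L\'evy measure $\nu$ of $Z$ is the sum, over the nonzero columns, of the images of $c_\alpha|x|^{-1-\alpha}\mathrm dx$ under $x\mapsto x\ba_j$, where $c_\alpha>0$. For every bounded continuous function $\chi$ vanishing near the origin, $t^{-\alpha}\E[\chi(tZ')]\to\int\chi\dd\nu$ as $t\downarrow0$ \cite[Corollary~8.9]{sato}. Approximating $\Delta$ from below by such functions gives $\int\Delta\dd\nu\le n/\alpha$, which is \eqref{eq:budget}.

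By \eqref{eq:tail}, $\kappa(x)\le C\ln(2+|x|)$. Fix $R\ge1$. In \eqref{eq:influence}, use the bound involving $D_j$ for $|x|\le R$, and $H_j\le2$ for $|x|>R$. Then \eqref{eq:ES} and \eqref{eq:budget} give
\[
\var(\phi(Z))\le Cn\ln(2+R)+CmR^{-\alpha/2}.
\]
With $R=(m/n)^{2/\alpha}$ this becomes
\begin{equation}\label{eq:stablevar}
\var(\phi(Z))\le Cn\ln(em/n).
\end{equation}

For very large $m$ we use instead the principle that small entropy doubling forces near-uniformity (cf.~\cite{tao}). Let $\psi=-\ln f_{Z+Z'}$. Both $e^{\phi(Z)-\psi(Z+Z')}$ and $e^{\phi(Z')-\psi(Z+Z')}$ have mean one. By Jensen's inequality,
\begin{align*}
\E[\max\{\phi(Z),\phi(Z')\}]&\le h(Z+Z')+\ln2\\
&=h(Z)+(n/\alpha+1)\ln2 .
\end{align*}
Hence $\E|\phi(Z)-h(Z)|\le\E|\phi(Z)-\phi(Z')|\le Cn$. Together with \eqref{eq:stablevar} and Lemma~\ref{lem:converse}(a), this proves the theorem.
\end{IEEEproof}

\subsection{Stationary filters}
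Now let the noise be a segment of the stationary process
\begin{equation}\label{eq:filter}
Z_i=\sum_{k\in\mathbb Z}g_kW_{i-k},
\end{equation}
where the filter $g$ does not depend on $n$. The columns are $\ba_j=(g_{1-j},\ldots,g_{n-j})$, $j\in\mathbb Z$. The filter is \emph{causal} if $g_k=0$ for $k<0$.

\begin{theorem}\label{thm:cauchy}
Let the sources be Cauchy. For every $\omega\in(0,1)$ and every sequence $\eta_n\to0$, there is a causal filter with $g_0=1$ and $\sum_{k\ge1}|g_k|\le\omega$ such that, for all $\delta$ and $\epsilon$,
\begin{equation}
K_n(\delta,\epsilon)\ge n\eta_n\quad\text{for all large }n .
\end{equation}
Conversely, $K_n(\delta,\epsilon)=o(n)$ for every causal summable filter with $g_0=1$.
\end{theorem}

The filter in the first statement has a causal summable inverse. If it is started from rest at time $1$, the mixing matrix is square, and Theorem~\ref{thm:upper} gives $K_n(\delta,\epsilon)=O(\sqrt n)$. The gain is thus due entirely to sources that precede the transmission.

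\begin{IEEEproof}
Let $\omega_k=2^{-k-1}\omega$. Choose positive integers $n_1<n_2<\cdots$ such that $\eta_n\le\omega_k^3$ and $n\omega_k^3\ge1$ whenever $k\ge2$ and $n>n_{k-1}$. Put $M_k=2^{n_k}$. There is a string of $M_k+n_k-1\le2M_k$ signs that contains each word of length $n_k$ exactly once \cite{debruijn}. Multiply it by $\omega_k/M_k$, and let $g_1,g_2,\ldots$ be the concatenation of these strings over $k\ge1$. Then $\sum_{i\ge1}|g_i|\le\sum_k2\omega_k=\omega$.

For $n_{k-1}<n\le n_k$, the first $M_k$ substrings of length $n$ of the $k$th string are columns of $\mathbf A$. They form an $(n,M_k,M_k/\omega_k)$-block. Apply Lemma~\ref{lem:impulse} with $\Gamma=4$, $B=t=1$, and
\[
\rho=\omega_k\min\{1,\delta/(32\pi)\}.
\]
For large $k$ we have $\rho r\ge1$. Since $af(a)\ge1/(2\pi a)$ for $a\ge1$, the bound \eqref{eq:impD} is at most $32\pi\rho/\omega_k\le\delta$. Each $Z_i$ is Cauchy with scale at most $2$, so $\lambda$ can be chosen to depend only on $\epsilon$. For large $k$ we obtain
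\[
K_n(\delta,\epsilon)\ge cn\omega_k^2-C\ge n\omega_k^3\left(c/\omega_k-C\right)\ge n\eta_n .
\]

For the converse, note that \eqref{eq:filter} is stationary and ergodic, and that $nh(W)\le h(Z)\le nh(Z_1)$, where the first inequality follows by conditioning on $(W_j)_{j\le0}$. For a stationary ergodic process with finite marginal entropy and finite entropy rate, $\phi(Z)/n$ converges in $L^1$ to the entropy rate \cite{barron}. Lemma~\ref{lem:converse}(a) now gives $K_n(\delta,\epsilon)=o(n)$.
\end{IEEEproof}

\section{Light-Tailed Sources}\label{sec:light}
In this section the sources have finite variance, and $m$ may be finite or infinite.

\subsection{An upper bound}

\begin{theorem}\label{thm:light}
Suppose that $\E[|W|^{2+\eta}]<\infty$ for some $\eta>0$. Then, for every mixing matrix,
\begin{equation}
\var(\phi(Z))\le Cn\quad\text{and}\quad K_n(\delta,\epsilon)\le C\sqrt n .
\end{equation}
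\end{theorem}

To prove this, we show that a shift along a typical column can be imitated by small shifts of the other sources. Consider any representation
\begin{equation}\label{eq:rep}
W=\mu+\sigma G,\qquad\HH(P_{G+y},P_G)\le3y^2\quad(y\in\R),
\end{equation}
where $G$ is independent of $(\mu,\sigma)$, the variables $G$ and $\mu$ are symmetric, all three are square integrable, and $\sigma\ge0$ is not almost surely zero.

Such a representation always exists. Let $G$ have density $f_G(w)=\cos^2(\pi w/2)$ on $[-1,1]$. The Hellinger bound holds because $\|(\sqrt{f_G})'\|_2^2=\pi^2/4$. Since $f\ge f(1)f_G$, we may take $(\mu,\sigma)=(0,1)$ with probability $f(1)$, and otherwise take $\sigma=0$ and draw $\mu$ from the density proportional to $f-f(1)f_G$. A Gaussian scale mixture of finite variance also has the form \eqref{eq:rep} with $\mu=0$ and $G$ Gaussian.

Represent the sources independently as $W_j=\mu_j+\sigma_jG_j$. Let $Z_{-j}=Z-W_j\ba_j$, and let $\Pi$ be the orthogonal projection onto the row space of the matrix with columns $\sigma_j\ba_j$. Define
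\begin{align*}
b_j&\triangleq\inf\Bigl\{\sum_{k\ne j}y_k^2\,:\,\sum_{k\ne j}y_k\sigma_k\ba_k=\ba_j\Bigr\}\in[0,\infty],\\
\tau_j&\triangleq\E[\min\{1,b_j\}].
\end{align*}

\begin{lemma}\label{lem:leverage}
Given $(\mu_k,\sigma_k)_{k\ne j}$, the squared Hellinger distance between the conditional laws of $Z_{-j}+x\ba_j$ and $Z_{-j}$ is at most $3b_jx^2$. Consequently,
\begin{equation}\label{eq:Hj}
H_j(x)\le\HH(P_{Z_{-j}+x\ba_j},P_{Z_{-j}})\le3(1+x^2)\tau_j .
\end{equation}
Furthermore,
\begin{equation}\label{eq:tau}
\tau_j\le C\,\E[\Pi_{jj}],\qquad\sum_j\Pi_{jj}\le n .
\end{equation}
\end{lemma}

\begin{IEEEproof}
If $y$ is feasible in the definition of $b_j$, then shifting every $G_k$ by $xy_k$ shifts $Z_{-j}$ by $x\ba_j$. The first claim follows from data processing and the subadditivity of $\HH$ over product measures. Data processing, convexity, and the inequality $\min\{2,3bx^2\}\le3(1+x^2)\min\{1,b\}$ then give \eqref{eq:Hj}.

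The trace of $\Pi$ is its rank, which is at most $n$. The entry $\Pi_{jj}$ is the least value of $\|y\|^2$ subject to $\sum_ky_k\sigma_k\ba_k=\sigma_j\ba_j$. When $\sigma_j>0$, writing $y_j=1-s$ gives the usual leave-one-out formula
\[
\Pi_{jj}=\min_s\left\{(1-s)^2+s^2\sigma_j^2b_j\right\}=\frac{\sigma_j^2b_j}{1+\sigma_j^2b_j},
\]
read as $1$ if $b_j=\infty$. In all cases $\Pi_{jj}\ge\min\{1,b_j\}\,\sigma_j^2/(1+\sigma_j^2)$. Since $b_j$ is independent of $\sigma_j$, taking expectations gives \eqref{eq:tau}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:light}]
Lemma~\ref{lem:influence} and \eqref{eq:Hj} yield
\begin{equation}\label{eq:vj}
v_j\le24\,\tau_j\,\E\left[\kappa(2W)^2(1+4W^2)\right]=C\tau_j .
\end{equation}
The expectation is finite by H\"older's inequality, because $\ln f(W)$ has moments of all orders. The theorem follows from \eqref{eq:ES}, \eqref{eq:tau}, and Lemma~\ref{lem:converse}(a).
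\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:light} is false for $\eta=0$. Let $f_0(w)=\frac32(1+|w|)^{-4}$, $d_k=2^{4^k}$, and $M_k=r_k^2=2^{d_k-1}$, and take
\[
f(w)\propto\sum_{k\ge1}2^{-k}r_k^{-3}f_0(w/r_k).
\]
This density meets the standing assumptions and has finite variance. It satisfies $f(w/2)\le16f(w)$ and $M_kr_kf(r_k)\ge c2^{-k}$. For $n=4^kd_k$, use the block-diagonal matrix from the proof of Theorem~\ref{thm:lower} with $B=4^k$ and $(d,M,r)=(d_k,M_k,r_k)$, so that $\var(Z_i)=\var(W)$. Apply Lemma~\ref{lem:impulse} with $\rho=1$ and $t$ a small constant times $2^{-3k/2}$. Then \eqref{eq:covert} holds and $Bt\to\infty$, so $K_n(\delta,\epsilon)\ge d_k\ge n/\log_2n$ for all large $k$.
\end{remark}

\subsection{A lower bound for generalized Gaussian sources}
From here on the sources are generalized Gaussian. Their scale can be absorbed into $\mathbf A$, so we take
\begin{equation}\label{eq:GG}
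f(w)\propto e^{-|w|^p},\qquad0<p\le1 .
\end{equation}
Then $|W|^p$ has mean and variance $1/p$. The variable $W$ is a Gaussian scale mixture \cite{west}, and we use this representation in \eqref{eq:rep}. It is also self-decomposable \cite[Theorem~6]{dytso}: for every $\beta\ge1$ there is a variable $V$, independent of $W$, such that
\begin{equation}\label{eq:SD}
W+V\ \text{ is distributed as }\ \beta W .
\end{equation}
Necessarily $\E[V]=0$ and $\E[V^2]=(\beta^2-1)\E[W^2]$. The use of \eqref{eq:SD} to design covert inputs is due to \cite{blw}.

\begin{theorem}\label{thm:GG}
For the sources \eqref{eq:GG} and every sequence of mixing matrices,
\begin{equation}
L\ge1 .
\end{equation}
For each $p\in(0,1]$, equality holds for some sequence.
\end{theorem}

With Theorem~\ref{thm:light}, this establishes the square-root law for every mixture of these sources. The information density is no longer a sum of independent terms, and we obtain its concentration from the next lemma.

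\begin{lemma}\label{lem:stability}
Let $(W_j,W_j')$ be i.i.d.\ copies of a pair $(W,W')$ whose two marginals are \eqref{eq:GG}, and let $Z'=\sum_jW_j'\ba_j$. Then
\begin{equation}
\E\left[(\phi(Z')-\phi(Z))^2\right]\le Cn\sqrt\zeta,
\end{equation}
where $\zeta=\E[|W'-W|^{2p}(1+W^2+W'^2)]$.
\end{lemma}

\begin{IEEEproof}
Fix $j$ and $x$, and let $\Lambda(z)=\phi(z+x\ba_j)-\phi(z)$. Since $|\ln f(w+x)-\ln f(w)|\le|x|^p$ for all $w$, we have $|\Lambda|\le|x|^p$ everywhere. For $|x|\le1$ we also have $\HH(P_{W+x},P_W)\le|x|^{2p}$. Conditioning on $(\mu_k,\sigma_k)_{k\ne j}$ and using Lemma~\ref{lem:leverage}, we get
\[
H_j(x)\le\E[\min\{|x|^{2p},3b_jx^2\}]\le3|x|^{2p}\tau_j,\qquad|x|\le1 .
\]
Now $H_j(x)=\E[(1-e^{-\Lambda(Z)/2})^2]$, and $|s|\le(2+|s|)|1-e^{-s/2}|$ for all real $s$. Using \eqref{eq:Hj} when $|x|>1$, we find for all $x$ that
\[
\E[\Lambda(Z)^2]\le(2+|x|^p)^2H_j(x)\le C|x|^{2p}(1+x^2)\tau_j .
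\]

Let $Q$ be the law of $Z_{-j}+w\ba_j$ for a fixed $w$. By convexity and \eqref{eq:Hj}, $\HH(Q,P_Z)\le C(1+w^2)\tau_j$. Since $\mathrm dQ\le2\dd P_Z+2(\sqrt{\mathrm dQ}-\sqrt{\mathrm dP_Z})^2$ and $\Lambda^2\le|x|^{2p}$, it follows that
\begin{equation}\label{eq:pointwise}
\E\left[\Lambda(Z_{-j}+w\ba_j)^2\right]\le C|x|^{2p}(1+x^2+w^2)\tau_j .
\end{equation}

Number the sources $1,2,\ldots$, and regard $F=\phi(Z)$ as an element of their $L^2$ space. Let $\mathsf T_j$ be the Markov operator that replaces $W_j$ by $W_j'$, and let $\mathsf T$ be the one that replaces all sources. These are commuting contractions, and $\mathsf T_1\cdots\mathsf T_j$ converges strongly to $\mathsf T$. Averaging \eqref{eq:pointwise} over $(w,x)=(W_j,W_j'-W_j)$ gives
\[
\|F-\mathsf T_jF\|^2\le C\zeta\tau_j .
\]
Because $W_j'$ and $W_j$ have the same law, the function $\mathsf T_1\cdots\mathsf T_{j-1}(F-\mathsf T_jF)$ has mean zero given $W_{-j}$. Its inner product with $F$ therefore equals its inner product with $F-\E[F\mid W_{-j}]$, which has norm $\sqrt{v_j}$. Hence
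\begin{align*}
\E\left[(\phi(Z')-\phi(Z))^2\right]&=2\langle F,F-\mathsf TF\rangle\\
&=2\sum_j\langle F,\mathsf T_1\cdots\mathsf T_{j-1}(F-\mathsf T_jF)\rangle\\
&\le2\sum_j\sqrt{v_j}\sqrt{C\zeta\tau_j}.
\end{align*}
The lemma follows from \eqref{eq:vj} and \eqref{eq:tau}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:GG}]
Let $\beta^2=1+2\sqrt{\delta/n}$. Draw each codeword as $X=\sum_jV_j\ba_j$, with the $V_j$ i.i.d.\ as in \eqref{eq:SD}. Then $Y$ is distributed as $\beta Z$, and \eqref{eq:dilation} gives
\[
\D(P_Y\|P_Z)\le\tfrac n4(\beta^2-1)^2=\delta .
\]
The information density is
\[
\ln\frac{f_Z(Z)}{f_Y(Y)}=n\ln\beta+\phi(Y/\beta)-\phi(Z).
\]
Apply Lemma~\ref{lem:stability} with $W'=(W+V)/\beta$. As $n\to\infty$, the difference $W'-W$ tends to zero in probability while the law of $W'$ stays fixed, so $\zeta\to0$ by uniform integrability. The information density divided by $\sqrt n$ thus tends to $\sqrt\delta$ in probability, and \eqref{eq:shannon} gives $L\ge1$.

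For equality, let each $Z_i$ be $k^{-1/2}$ times the sum of its own $k$ sources. As $k\to\infty$, the density of $Z_i$ converges uniformly to a Gaussian density, by the local limit theorem. For fixed $n$, therefore, $\phi(Z)$ converges in law to a constant plus half a $\chi^2$ variable with $n$ degrees of freedom. If $k$ grows fast enough with $n$, Lemma~\ref{lem:converse}(b) applies with $v=1/2$ and gives $L\le1$.
\end{IEEEproof}

\begin{remark}\label{rem:laplace}
For Laplace sources ($p=1$) the density $f_Z$ is log-concave, so \cite[Theorem~4.1]{fmw} gives
\[
\ln\E\bigl[e^{t(\phi(Z)-h(Z))}\bigr]\le-n\bigl(t+\ln(1-t)\bigr),\qquad t<1 .
\]
The Donsker--Varadhan inequality with $t=\sqrt{2\delta/n}$ then yields $I(X;Y)\le\E[\phi(Y)]-h(Z)\le\sqrt{2n\delta}+O(1)$. By Fano's inequality and Theorem~\ref{thm:GG}, every sequence of mixtures of Laplace sources satisfies
\[
1\le L\le\sqrt2 .
\]
Both ends are attained, the upper one by memoryless noise \cite{blw}.
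\end{remark}

\subsection{Stationary filters}
The last theorem applies in particular to the filters constructed in Theorem~\ref{thm:cauchy}.

\begin{theorem}\label{thm:filter}
Consider the noise \eqref{eq:filter} with the sources \eqref{eq:GG}. If $g$ is square summable and its Fourier transform is nonzero almost everywhere, then
\begin{equation}
L=\sqrt{\frac2p}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
The main step is to show that
\begin{equation}\label{eq:R}
\var(R)=o(n),\quad\text{where}\quad R\triangleq\phi(Z)-\sum_{j=1}^n|W_j|^p .
\end{equation}
Fix $\eta>0$. By the assumption on its Fourier transform, the translates of $g$ span a dense subspace of $\ell^2(\mathbb Z)$. So $W_0$ can be approximated in mean square by a finite linear combination of the $Z_i$, which we normalize so that $W_0$ has coefficient one. By stationarity there is an integer $k_0$, independent of $n$, such that for every $j$ with $k_0<j\le n-k_0$ some $\mathbf u_j\in\R^n$ satisfies
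\[
\mathbf u_j^{\mathsf T}\ba_j=1,\qquad\sum_{k\ne j}(\mathbf u_j^{\mathsf T}\ba_k)^2\le\eta .
\]
Call these indices \emph{interior}. We bound the terms of \eqref{eq:ES} for $R$ in three groups.

First take $j\notin\{1,\ldots,n\}$. The term is then $v_j\le C\,\E[\Pi_{jj}]$. For an interior index $i$, the sequence $(\sigma_k\mathbf u_i^{\mathsf T}\ba_k)_k$ lies in the range of $\Pi$. By Jensen's inequality,
\[
\E[\Pi_{ii}]\ge\E\left[\frac{\sigma_i^2}{\sum_k\sigma_k^2(\mathbf u_i^{\mathsf T}\ba_k)^2}\right]\ge\E\left[\frac{\sigma^2}{\sigma^2+\eta\E[\sigma^2]}\right].
\]
Call the right-hand side $\theta_\eta$; it tends to $1$ as $\eta\downarrow0$. Since $\Pi$ has trace at most $n$, the first group contributes at most $C(n-(n-2k_0)\theta_\eta)$.

Next take an interior $j$. Write $\mathbf u_j^{\mathsf T}Z=W_j+N$ and $Z^\perp=Z-(\mathbf u_j^{\mathsf T}Z)\ba_j$. Both $N$ and $Z^\perp$ are functions of $W_{-j}$, and $\E[N^2]\le C\eta$. Let $Q$ be the conditional law of $N$ given $Z^\perp$. Factoring the density of $Z$ in the coordinates $(Z^\perp,\mathbf u_j^{\mathsf T}Z)$ shows that $R$ differs by a function of $W_{-j}$ from
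\[
\iota\triangleq-\ln\int\frac{f(W_j+N-y)}{f(W_j)}\,Q(\mathrm dy).
\]
Let $\iota_+$ and $\iota_-$ be its positive and negative parts. Jensen's inequality gives $\iota\le\int|N-y|^pQ(\mathrm dy)$, and hence $\E[\iota_+^2]\le(2\E[N^2])^p$. Since $\E[e^{-\iota}]=1$,
\[
\tfrac12\E[\iota_-^2]\le\E[e^{-\iota}-1+\iota]\le\E[\iota_+].
\]
So, for $\eta\le1$, each interior index contributes at most $\E[\iota^2]\le C\eta^{p/2}$.

Each of the $2k_0$ remaining indices contributes at most $2v_j+2/p\le C$. Letting $n\to\infty$ and then $\eta\downarrow0$ proves \eqref{eq:R}.

By \eqref{eq:R} and the central limit theorem, Lemma~\ref{lem:converse}(b) applies with $v=1/p$. Thus $L\le\sqrt{2/p}$.

For the reverse inequality, we pass the input of \cite{blw} through the filter. Let $\beta^p=1+\sqrt{2p\delta/n}$ and $X=\sum_{j=1}^nV_j\ba_j$, with the $V_j$ i.i.d.\ as in \eqref{eq:SD}. Then $Y$ is obtained from $Z$ by replacing $W_j$ with $W_j+V_j$ for $1\le j\le n$. The divergence of the modified source sequence from the original one is
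\[
\frac np\left(\beta^p-1-\ln\beta^p\right)\le\frac n{2p}(\beta^p-1)^2=\delta,
\]
which implies \eqref{eq:covert}. By \eqref{eq:R} and \eqref{eq:event}, it also implies that $(R-\E[R])/\sqrt n$ tends to zero in probability when $R$ is evaluated at either sequence. Therefore, up to a term that is $o(\sqrt n)$ in probability, $\phi(Y)-\phi(Z)$ equals
\[
\sum_{j=1}^n\left(|W_j+V_j|^p-|W_j|^p\right).
\]
This sum has mean $n(\beta^p-1)/p=\sqrt{2n\delta/p}$ and variance at most $n\E[|V|^{2p}]=o(n)$. Finally,
\[
\ln\frac{f_Z(Z)}{f_Y(Y)}=\phi(Y)-\phi(Z)-\ln\frac{f_Y(Y)}{f_Z(Y)},
\]
and the positive part of the last logarithm has mean at most $\delta+1$. Hence \eqref{eq:shannon} gives $L\ge\sqrt{2/p}$.
\end{IEEEproof}

\section{Future Work}\label{sec:future}
For generalized Gaussian sources with $p<1$, we have not determined the largest value of $L$ over all mixtures. Remark~\ref{rem:laplace} and Theorem~\ref{thm:filter} suggest that it is $\sqrt{2/p}$. For $p>1$, $p\ne2$, we have proved only an upper bound. Among power-law sources, Theorems~\ref{thm:lower} and~\ref{thm:light} leave the tail index $\alpha=2$ undecided, and we do not know whether Theorem~\ref{thm:upper} holds for all sources satisfying \eqref{eq:tail}.

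\end{document}
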